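# Sharp Normalized Cut Bounds for Thickened Density Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A\subset\mathbb R^d$ be a connected component of a density upper level set $\{f\ge\tau\}$, let $A_\sigma$ be its $\sigma$-thickening, and put $\kappa=\tau/\inf_{A_\sigma}f$. We study the normalized cut of $A_\sigma$ in the $r$-neighborhood graph under minimum density, low noise, separation and volume conditions. The best previous bound has order $\kappa dr/\sigma$, times a low noise factor.

We prove a bound for all $r\le\sigma$ whose leading term is $\kappa\varphi$, where $\varphi\le\sqrt{d/2\pi}\,r/\sigma$ is explicit. Its constant is optimal as $r\to0$. We then show that the growth in $\kappa$ saturates, provided the low noise envelope is not too steep.

- For $r\le\sigma/\sqrt d$ and $\kappa\le1.07^d\varphi^{-1/2}$, the worst-case normalized cut is $\theta\min\{\kappa\varphi,\sqrt\varphi\}$ up to universal constants, where $\theta$ is an explicit low noise factor.
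- For unrestricted $\kappa$, $d\ge2$ and $r\le\sigma/(2d)^7$, it is $\min\{1,(2^{d-1}\Delta_{d-1}\varphi)^{1/2}\}$ up to universal constants, where $\Delta_{d-1}$ is the optimal sphere packing density in $\mathbb R^{d-1}$.

The upper bounds hold for samples with multiplicative error. For a fixed density, the first needs a sample size of order $r^{-(d+1)/2}$, and this exponent cannot be lowered.

## 1. Introduction

Let $\mathbf X=\{x_1,\dots,x_n\}\subset\mathbb R^d$ be an independent sample from a distribution $P$ with density $f$. Following Hartigan (1981), a *density cluster* is a connected component of $\{f\ge\tau\}$. A spectral algorithm sees $f$ only through a graph, here the graph $G_{n,r}$ that joins sample points at distance at most $r$. We ask how good a graph cluster a density cluster must be.

**Graph connectivity criteria.** The standard measure of how weakly a vertex set is tied to the rest of a graph is its normalized cut. Guarantees for local algorithms such as personalized PageRank (PPR) are stated in terms of this quantity (Andersen et al., 2006), sometimes together with an internal mixing time (Zhu et al., 2013). To apply them to a density cluster, one needs an upper bound on its normalized cut.

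**Large sample behavior.** A density cluster $A$ can be arbitrarily thin, so one works with its $\sigma$-thickening $A_\sigma$ (Chaudhuri & Dasgupta, 2010). Let $\kappa=\tau/\inf_{A_\sigma}f$ be the density contrast. The main theorem of the manuscript *Local Spectral Clustering of Density Upper Level Sets* (Anonymous, Theorem 1) bounds the normalized cut of $A_\sigma\cap\mathbf X$ by $d2^{2d+1}\kappa r/\sigma$ times a low noise factor. It has an additive error and needs $n$ of order $r^{-2d}$. Green et al. (2019, Theorem 3) replace $d2^{2d+1}$ by a constant multiple of $d$ when $r\le\sigma/(2d)$; a revised version of their paper is Green et al. (2021). We know of no better bound.

### 1.1. Summary of results

Let $\varphi$ be the probability that a uniform point of a ball of radius $\sigma$ leaves that ball after a uniform step of length at most $r$. It has order $\sqrt d\,r/\sigma$ for $r\le\sigma/\sqrt d$. Theorem 1 gives upper bounds and Theorem 2 gives matching lower bounds, all under conditions (A1)–(A4) below.

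1. **Dimension.** For every $r\le\sigma$, the normalized cut is at most $\kappa\theta\varphi/(1-\varphi+\kappa\theta\varphi)$, where $\theta\le1$ is a low noise factor. This replaces $d$ by $\sqrt{d/2\pi}$. As $r\to0$ the constant is exact for every $d$ and $\kappa$.

2. **Contrast.** Linear growth in $\kappa$ is correct only up to $\kappa\approx\varphi^{-1/2}$. If $r\le\sigma/\sqrt d$ and the low noise envelope is not too steep, the worst case then stays at order $\theta\sqrt\varphi$, at least until $\kappa=1.07^d\varphi^{-1/2}$.

3. **Unrestricted contrast.** For $d\ge2$ and $r\le\sigma/(2d)^7$ we give a bound that involves neither $\kappa$ nor cluster separation. Its dependence on $d$ is governed by the sphere packing density in dimension $d-1$. It is sharp up to a universal constant when the envelope is not too steep.

4. **Sample size.** The bounds hold for $G_{n,r}$ with multiplicative error. For a fixed density, the first bound needs $n\gtrsim r^{-(d+1)/2}$, and this exponent is optimal.

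**Organization.** Section 2 gives definitions and assumptions, Section 3 states the theorems, and Section 4 discusses consequences. All proofs are in the appendix.

### 1.2. Related Work

Our geometric starting point is the classical fact that $\nu(A_s)/s^d$ is nonincreasing in $s$, where $\nu$ is Lebesgue measure (Kneser, 1951; Stachó, 1976). Nayar (2021), improving on Jog (2020), used it to show that the ratio of surface area to volume of $A_\sigma$ is at most $d/\sigma$. For the ball walk in a convex body, the passage from surface area to an escape probability of order $\sqrt d\,r/\sigma$ is due to Kannan et al. (1997). These ideas already suggest the order $\sqrt d\,r/\sigma$ for a flat density. Lemma 2 below is an exact comparison with the ball at every step size. Most of our work concerns densities that are far from flat, where surface area no longer determines the answer.

Small-radius limits of graph cuts of a fixed smooth set are studied by Arias-Castro et al. (2012). García Trillos et al. (2017) analyze the fluctuations of such cuts for uniform samples, including sparse graphs; the scale $n\approx r^{-(d+1)/2}$ comes from their work. Our bounds are nonasymptotic and uniform over shapes.

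The link to sphere packing uses a weighted, continuous form of the theorem of Motzkin and Straus (1965). We prove it by the random greedy argument of Caro and Wei (see Alon & Spencer, 2016).

**Notation.** We write $B(x,r)$ for the closed Euclidean ball, $\nu_d=\nu(B(0,1))$ with $\nu_0=1$, and $\rho(x,T)$ for the distance from $x$ to a set $T$. Also $T[\mathbf X]=T\cap\mathbf X$. The letters $c,C$ denote positive universal constants, independent of $d$, which may change between occurrences. The relation $\asymp$ means equality up to such constants.

## 2. Measures of cluster quality

Let $f$ be continuous with compact support. Fix $\tau>0$ and a connected component $A$ of $\{f\ge\tau\}$. Write
$$A_s=\{x:\rho(x,A)\le s\},\qquad S=A_\sigma .$$

**Normalized cut.** For a vertex set $T$ of $G_{n,r}$, let $\mathrm{cut}(T)$ count the edges leaving $T$, and let $\mathrm{vol}(T)$ be the sum of the degrees in $T$. Then
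$$\Phi_{n,r}(T)=\frac{\mathrm{cut}(T)}{\min\{\mathrm{vol}(T),\mathrm{vol}(\mathbf X\setminus T)\}}.$$

**Population version.** For $T,T'\subset\mathbb R^d$, put
$$W(T,T')=\int_T\int_{T'}\mathbf 1(\|x-y\|\le r)f(x)f(y)\,dy\,dx .$$
Under (A4) below, the population normalized cut of $S$ is
$$\Phi_{P,r}(S)=\frac{R}{1+R},\qquad\text{where } R=\frac{W(S,S^c)}{W(S,S)}.$$

### 2.1. Well-conditioned density clusters

**(A1)** *Minimum density.* $\inf_Sf=\tau_\sigma>0$. We set $\kappa=\tau/\tau_\sigma$.

**(A2)** *Low noise.* There are $C_1,\gamma>0$ such that $f(y)\le\tau_\sigma h(\rho(y,S))$ whenever $0<\rho(y,S)\le\sigma$, where
$$h(t)=\bigl(1-C_1t^\gamma/\tau_\sigma\bigr)_+ .$$

**(A3)** *Separation.* Every other component of $\{f\ge\tau\}$ is at distance greater than $\sigma$ from $A$.

**(A4)** *Volume.* $W(S,S)\le W(S^c,S^c)$.

Conditions (A1)–(A3) are those of Anonymous. Condition (A4) is the volume condition of Green et al. (2019), and something of this kind is necessary. If $S$ is a ball and all outside mass lies in a very thin shell around it, then nearly every edge at an outside point crosses the cut, and the normalized cut is close to $1$.

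### 2.2. Reference quantities

Let $U,U'$ be independent and uniform on $B(0,1)$. For $0<r\le\sigma$ define
$$\varphi=\Pr(\|\sigma U'+rU\|>\sigma),\qquad w=\sigma\bigl((1+\varphi)^{1/d}-1\bigr),\qquad \theta=\frac1w\int_0^wh(t)\,dt .$$
When $C_1w^\gamma\le\tau_\sigma$, the last quantity is
$$\theta=1-\frac{C_1w^\gamma}{(\gamma+1)\tau_\sigma}.$$
Put $a_d=\dfrac{d\,\nu_{d-1}}{(d+1)\nu_d}$. We show in Section A.1 that
$$\varphi\le a_d\frac r\sigma\le\sqrt{\frac d{2\pi}}\,\frac r\sigma,\qquad \frac{\sigma\varphi\log2}{d}\le w\le\frac r{\sqrt{2\pi d}},\tag{1}$$
and that
$$\varphi\ge\frac{\sqrt d\,r}{6\sigma}\quad\text{if } r\le\frac{\sigma}{\sqrt d}.\tag{2}$$

For $d\ge2$, let $\Delta_{d-1}$ be the supremum of the densities of packings of equal balls in $\mathbb R^{d-1}$, and set
$$M_d=2^{d-1}\Delta_{d-1}.$$

Finally, fix $d,r,\sigma,\gamma$ and the ratio $C_1/\tau_\sigma$. For $\kappa>1$, let $\Phi^*(\kappa)$ be the supremum of $\Phi_{P,r}(S)$ over all densities and clusters that satisfy (A1)–(A4) with these parameters and with contrast $\kappa$.

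## 3. Normalized Cuts of Density Level Sets

**Theorem 1.** *Assume (A1)–(A4) and $0<r\le\sigma$. Then $\Phi_{P,r}(S)\le\beta/(1+\beta)$ for each of the following values of $\beta$.*

*(a) With no further conditions,*
$$\beta=\frac{\kappa\theta\varphi}{1-\varphi}.$$

*(b) If $r\le\sigma/\sqrt d$ and $C_1w^\gamma\le\tau_\sigma$,*
$$\beta=C\theta\bigl(\sqrt\varphi+1.07^{-d}\kappa\varphi\bigr).$$

*(c) If $d\ge2$ and $r\le\sigma/(2d)^7$, even without (A3),*
$$\beta=C\sqrt{M_d\,\varphi}.$$

***Multiplicative error bound.*** *In each case let $b=\min\{\beta,1\}(1-\varphi)\tau_\sigma^2\nu(S)\nu_dr^d$, and fix $\epsilon,\delta\in(0,1)$. If*
$$n\ge C\log(2/\delta)\max\left\{\frac{\|f\|_\infty\nu_dr^d}{\epsilon^2b},\ \frac1{\epsilon\sqrt b}\right\},\tag{3}$$
*then with probability at least $1-\delta$,*
$$\Phi_{n,r}(S[\mathbf X])\le(1+\epsilon)\frac{\beta}{1+\beta}.$$

Each of the three bounds is sharp in its own range.

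**Theorem 2.**

*(a) For fixed $d,\sigma,\gamma,C_1/\tau_\sigma$ and $\kappa>1$,*
$$\lim_{r\to0}\frac{\Phi^*(\kappa)}r=\frac{\kappa a_d}\sigma .$$
*For fixed $r\le\sigma$, we have $\Phi^*(\kappa)\to\varphi$ as $\kappa\downarrow1$ and $C_1/\tau_\sigma\downarrow0$.*

*(b) If $r\le\sigma/\sqrt d$, then $\Phi^*(\kappa)\ge c\,\theta\min\{\kappa\varphi,\sqrt\varphi\}$. If also $C_1w^\gamma\le\tau_\sigma$ and $\kappa\le1.07^d\varphi^{-1/2}$, then*
$$\Phi^*(\kappa)\asymp\theta\min\{\kappa\varphi,\sqrt\varphi\}.$$

*(c) If $d\ge2$, $r\le\sigma/(2d)^7$ and $C_1r^\gamma\le\tau_\sigma/2$, then*
$$\sup_{\kappa>1}\Phi^*(\kappa)\asymp\min\bigl\{1,\sqrt{M_d\,\varphi}\bigr\}.$$

*Remark 1 (Comparison).* For $r\le\sigma/(2d)$, the bound of Green et al. (2019) is $C\kappa\theta_r\,dr/\sigma$, where
$$\theta_r=1-\frac{C_1r^\gamma}{(\gamma+1)\tau_\sigma}.$$
They impose the low noise inequality without a positive part, which forces $C_1\sigma^\gamma\le\tau_\sigma$. In their setting the condition $C_1w^\gamma\le\tau_\sigma$ is therefore automatic.

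The inequality $1-(w/r)^\gamma\le\gamma\log(r/w)$ gives $\theta/\theta_r\le1+\log(r/w)\le C\log(2d)$. So Theorem 1(a) always gains a factor of at least $c\sqrt d/\log(2d)$. It gains a factor of order $\sqrt d$ when $\theta_r$ is bounded below. Parts (b) and (c) give gains that are unbounded in $\kappa$ even in a fixed dimension.

*Remark 2 (The critical radius).* If $r=t\sigma/\sqrt d$ and $d\to\infty$, formula (4) below gives $\varphi\to\Pr(|Z|\le t/2)$ for a standard Gaussian $Z$. By Theorem 2(a), $\sigma/\sqrt d$ is therefore the scale at which the worst-case normalized cut of a nearly flat cluster passes from $0$ to $1$.

*Remark 3 (Sample size).* Fix $f$, take $\beta$ from part (a), and let $r\to0$. Then $b$ has order $r^{d+1}$, so (3) asks for $n$ of order $r^{-(d+1)/2}$. For $d\ge2$, graphs with vanishing average degree are allowed. Section A.6 shows that the bound can fail with probability bounded away from zero when $n$ is a small multiple of $r^{-(d+1)/2}$.

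## 4. Implications, extensions, and discussion

**Personalized PageRank.** Let $p_u$ be the PPR vector with seed $u$ and teleportation parameter $\alpha$. Andersen et al. (2006) show that, for any vertex set $T$, the seeds $u\in T$ with $p_u(\mathbf X\setminus T)\le2\Phi_{n,r}(T)/\alpha$ carry at least half of the volume of $T$. On the event of Theorem 1, PPR started from such a seed in $S[\mathbf X]$ thus places mass at most $2(1+\epsilon)\beta/\alpha$ outside $S$. The recovery bound of Green et al. (2019) is a product of a normalized cut bound and a mixing time bound. Our results concern the first factor only.

**Is exponential dependence on $d$ necessary?** Anonymous raises the issue of exponential dependence on the dimension. For a bound linear in $\kappa$, the correct dependence is $\sqrt d$. For a bound free of $\kappa$, Theorem 2(c) shows that as $r\to0$ the worst case is
$$\asymp d^{1/4}\sqrt{M_d}\,\sqrt{r/\sigma}.$$
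This coefficient grows exponentially in $d$ exactly when sphere packings can beat the density $2^{-d}$ by an exponential factor. We have $cd^2\le M_d\le2^{d-1}$, the lower bound being due to Klartag (2025). Both sides have been improved; see Gargava et al. (2026) and Zubrilina (2026) for recent progress. To our knowledge, whether $M_d$ grows exponentially is open.

**What remains.** For a given $\kappa>1.07^d\varphi^{-1/2}$, our upper and lower bounds can differ by a factor that depends on $d$. We have not optimized the base $1.07$ or the power $7$.

## Appendix: Proofs

Throughout, we write
$$\rho(x)=\rho(x,A),\qquad v=\nu_dr^d,\qquad \ell=r/\sqrt d .$$
For $y\notin S$ we have $\rho(y,S)=\rho(y)-\sigma$. Norms and inner products of functions are those of $L^2(\mathbb R^d)$. The operator $Kg(x)=\mathbb E\,g(x+rU)$ is a self-adjoint contraction, and
$$W(T,T')=v\,\langle f\mathbf 1_T,K(f\mathbf 1_{T'})\rangle .$$

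By (A3), $f<\tau$ on $S\setminus A$. A point of $S$ within distance $r$ of $S^c$ lies in the layer $\{\sigma-r<\rho\le\sigma\}$, and hence $f<\tau$ there. The population claims of Theorem 1 amount to $R\le\beta$.

### A.1. Geometric lemmas

The coordinate $U_1$ has density $\frac{\nu_{d-1}}{\nu_d}(1-s^2)^{(d-1)/2}$ on $[-1,1]$. Log-convexity of the gamma function gives
$$\sqrt{d/2\pi}\le\nu_{d-1}/\nu_d\le\sqrt{(d+1)/2\pi}.$$
The intersection of $B(0,\sigma)$ with its translate by $z$ consists of two caps, each congruent to $B(0,\sigma)\cap\{x_1\ge\|z\|/2\}$. Therefore
$$\varphi=\Pr\bigl(\sigma|U_1'|\le r\|U\|/2\bigr).\tag{4}$$
Since $\mathbb E\|U\|=d/(d+1)$, this yields
$$\Bigl(1-\frac{r^2}{4\sigma^2}\Bigr)^{(d-1)/2}a_d\frac r\sigma\le\varphi\le a_d\frac r\sigma .\tag{5}$$
For $r\le\sigma/\sqrt d$ the first factor is at least $\sqrt3/2$. This gives (2) and the first half of (1). The second half follows from $\frac{\log(1+\varphi)}{d}\le\frac w\sigma\le\frac\varphi d$.

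The first lemma contains the classical volume monotonicity. We also need the underlying map, so we give the proof.

**Lemma 1.** *For each $x$ choose a nearest point $a(x)\in A$. For $t\in(0,1]$ put $T_tx=a(x)+t(x-a(x))$. Then*
$$\rho(T_tx)=t\rho(x),\qquad\|T_tx-T_ty\|\ge t\|x-y\| .$$
*Consequently $\nu(A_{ts})\ge t^d\nu(A_s)$ for all $s>0$.*

*Proof.* Clearly $\rho(T_tx)\le t\rho(x)$, and the reverse inequality holds because $\rho$ is 1-Lipschitz. Adding
$$\|x-a(x)\|^2\le\|x-a(y)\|^2\quad\text{and}\quad\|y-a(y)\|^2\le\|y-a(x)\|^2$$
gives $\langle x-y,a(x)-a(y)\rangle\ge0$. Hence $\langle T_tx-T_ty,x-y\rangle\ge t\|x-y\|^2$, which proves the second claim.

The inverse of $T_t$ is thus a $(1/t)$-Lipschitz map from a subset of $A_{ts}$ onto $A_s$. Such a map multiplies outer measure by at most $t^{-d}$. ∎

Define $G(s)=\Pr(\|se_1+rU\|>\sigma)$ for $s\ge0$. This function is nondecreasing: on each line parallel to $e_1$, the overlap of $B(0,\sigma)$ and $B(se_1,r)$ shrinks as $s$ grows. Since $B(a(x),\sigma)\subset S$,
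$$K\mathbf 1_{S^c}(x)\le G(\rho(x)).\tag{6}$$

**Lemma 2 (The ball is extremal).** *We have $\langle\mathbf 1_S,K\mathbf 1_{S^c}\rangle\le\varphi\,\nu(S)$, with equality when $A$ is a point.*

*Proof.* Let $Y$ be uniform on $S$. By Lemma 1, $\Pr(\rho(Y)\le s)\ge(s/\sigma)^d$ for $0<s\le\sigma$. So $\rho(Y)$ is stochastically dominated by $\sigma\|U'\|$. By (6),
$$\mathbb E\,K\mathbf 1_{S^c}(Y)\le\mathbb E\,G(\rho(Y))\le\mathbb E\,G(\sigma\|U'\|)=\varphi .$$
Both inequalities are equalities when $A$ is a point. ∎

Together with (A1), Lemma 2 gives
$$W(S,S)\ge(1-\varphi)\,\tau_\sigma^2\,v\,\nu(S).\tag{7}$$

**Lemma 3.** *Let $\chi:S^c\to[0,1]$ satisfy $\int\chi\le\varphi\nu(S)$, and let $H\ge0$ be bounded and nonincreasing. Then*
$$\int_{S^c}H(\rho(y,S))\,\chi(y)\,dy\le\varphi\,\nu(S)\,\frac1w\int_0^wH(t)\,dt .$$

*Proof.* By Lemma 1, the integral of $\chi$ over $\{0<\rho(y,S)\le t\}$ is at most
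$$\nu(S)\min\{(1+t/\sigma)^d-1,\ \varphi\}.$$
The two terms in the minimum agree at $t=w$. Writing $H$ as an integral of indicators of initial intervals, we bound the left side by
$$\nu(S)\int_0^wH(t)\,\frac d\sigma\Bigl(1+\frac t\sigma\Bigr)^{d-1}dt .$$
The weight multiplying $H$ is nondecreasing and has integral $\varphi$. Chebyshev's integral inequality finishes the proof. ∎

**Lemma 4.** *If $r\le\sigma/\sqrt d$ and $\sigma\le\|y\|\le\sigma+\ell/10$, then*
$$\Pr(\sigma-\ell\le\|y+rU\|\le\sigma)\ge1/14 .$$

*Proof.* Take $y$ on the positive first axis. The event $rU_1\in[-0.9\ell,-0.6\ell]$ has probability at least
$$\frac{0.3}{\sqrt d}\sqrt{\frac d{2\pi}}\Bigl(1-\frac1d\Bigr)^{(d-1)/2}\ge\frac{0.3}{\sqrt{2\pi e}}>\frac1{14}.$$
On this event the first coordinate of $y+rU$ lies in $[\sigma-0.9\ell,\sigma-0.5\ell]$, an interval of positive numbers. Since $r^2\le\sigma\ell$, the other coordinates have squared norm at most $\sigma\ell-0.36\ell^2$. Hence
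$$(\sigma-\ell)^2\le\|y+rU\|^2\le(\sigma-\ell/2)^2+\sigma\ell-0.36\ell^2\le\sigma^2 .\qquad∎$$

### A.2. Proof of Theorem 1(a)

Use $f<\tau$ on the inner layer and (A2) outside $S$. Then apply Lemma 3 with $\chi=K\mathbf 1_S$, which Lemma 2 permits. We get
$$W(S,S^c)\le\tau\tau_\sigma v\int_{S^c}h(\rho(y,S))\,K\mathbf 1_S(y)\,dy\le\tau\tau_\sigma v\,\theta\varphi\,\nu(S).$$
Dividing by (7) gives $R\le\kappa\theta\varphi/(1-\varphi)$. ∎

### A.3. Proof of Theorem 1(b)

A large density near the boundary creates internal edges as well as crossing edges. We capture this through the fact that $K$ is nearly positive semidefinite.

**Step 1: reduction to a thin shell.** Put
$$N=\{0<\rho(\cdot,S)\le w\},\qquad F=\{\rho(\cdot,S)>w\},\qquad u=h(\rho(\cdot,S))\,\mathbf 1_N .$$
We use the Poincaré inequality for the ball, a special case of Bobkov (2003): for Lipschitz $\psi$,
$$\mathrm{Var}\,\psi(x+rU)\le C\frac{r^2}d\,\mathbb E\|\nabla\psi(x+rU)\|^2 .$$
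Take $\psi=\min\{1,\rho(\cdot,S)/w\}$. It equals $0$ on $S$ and $1$ on $F$, so its variance is at least $K\mathbf 1_S(x)\,K\mathbf 1_F(x)$. Almost everywhere, $\|\nabla\psi\|\le\mathbf 1_N/w$. By (1) and (2), $w\ge c\ell$. Therefore
$$K\mathbf 1_S(x)\,K\mathbf 1_F(x)\le C\,K\mathbf 1_N(x).$$

For $x\in S$, (6) and Lemma 4 give $K\mathbf 1_S(x)\ge1-G(\sigma)\ge1/14$. Hence $K\mathbf 1_F\le CK\mathbf 1_N$ on $S$. Since $h$ is nonincreasing, we obtain on $S$
$$K(f\mathbf 1_{S^c})\le\tau_\sigma\bigl(Ku+h(w)K\mathbf 1_F\bigr)\le C\tau_\sigma Ku .$$
Setting $g=(f/\tau_\sigma)\mathbf 1\{\sigma-r<\rho\le\sigma\}$, we conclude that
$$W(S,S^c)\le C\tau_\sigma^2v\,\langle g,Ku\rangle\le C\tau_\sigma^2v\,\|Kg\|\,\|u\| .\tag{8}$$

**Step 2: the norm of $u$.** Let $q=C_1w^\gamma/\tau_\sigma\le1$. For $s\in[0,1]$ we have $h(ws)=(1-q)+q(1-s^\gamma)$. Moreover,
$$\int_0^1(1-s^\gamma)^2ds=\frac{2\gamma^2}{(\gamma+1)(2\gamma+1)}\le2\Bigl(\int_0^1(1-s^\gamma)\,ds\Bigr)^2 .$$
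Minkowski's inequality then gives $w^{-1}\int_0^wh^2\le2\theta^2$. By Lemma 1, $\nu(N)\le\varphi\nu(S)$. So Lemma 3, with $\chi=\mathbf 1_N$ and $H=h^2$, yields
$$\|u\|^2\le2\theta^2\varphi\,\nu(S).\tag{9}$$

**Step 3: the norm of $Kg$.** The Fourier multiplier of $K$ is
$$\lambda(s)=\Gamma(d/2+1)(2/s)^{d/2}J_{d/2}(s),\qquad s=r\|\xi\|,$$
and $|\lambda|\le1$. The Bessel function $J_{d/2}$ is positive on $(0,d/2]$ and is bounded by $1$ in absolute value. Hence $\lambda\ge-\eta$, where by Stirling's formula
$$\eta:=\min\{1,\Gamma(d/2+1)(4/d)^{d/2}\}\le C\sqrt d\,(2/e)^{d/2}.$$
On $[-\eta,1]$ we have $\lambda^2\le\lambda+2\eta$. Plancherel's theorem gives
$$\|Kg\|^2\le\langle g,Kg\rangle+2\eta\|g\|^2 .$$

Let $\mathcal I=W(S,S)/(\tau_\sigma^2v)$. Then $\langle g,Kg\rangle\le\mathcal I$. By (1) and (7), $\mathcal I\ge\nu(S)/2$. By Lemma 1 and (2),
$$\|g\|^2\le\kappa^2\frac{dr}\sigma\nu(S)\le6\kappa^2\sqrt d\,\varphi\,\nu(S).$$
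Substituting these estimates and (9) into (8),
$$R\le C\theta\sqrt{\varphi\nu(S)}\;\frac{\sqrt{\mathcal I}+\sqrt\eta\,\|g\|}{\mathcal I}\le C\theta\bigl(\sqrt\varphi+\sqrt\eta\,d^{1/4}\kappa\varphi\bigr).$$
Finally, $\sqrt\eta\,d^{1/4}\le C\sqrt d\,(2/e)^{d/4}\le C\cdot1.07^{-d}$, because $(e/2)^{1/4}>1.07$. ∎

### A.4. Proof of Theorem 1(c)

Call a set *separated* if its points are at mutual distances greater than $r$. Let $e(x)=P(B(x,r)\setminus S)$ and $m=d-1$.

**Lemma 5.** *We have $W(S,S^c)^2\le W(S,S)\,\sup_I\sum_{x\in I}e(x)^2$, where the supremum is over separated sets $I\subset S$.*

*Proof.* For $x\in S$ let $k(x)=P(B(x,r)\cap S)$, which is positive by (A1). By Cauchy–Schwarz,
$$W(S,S^c)^2=\Bigl(\int_Se\,dP\Bigr)^2\le\int_Sk\,dP\int_S\frac{e^2}k\,dP .$$
The first factor on the right is $W(S,S)$.

Draw $Y_1,Y_2,\dots$ independently from $P(\cdot\mid S)$. Keep $Y_i$ if no earlier point lies within distance $r$ of it. The kept set $I$ is separated, and
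$$\mathbb E\sum_{x\in I}e(x)^2=\sum_{i\ge1}\int_Se^2\Bigl(1-\frac k{P(S)}\Bigr)^{i-1}\frac{dP}{P(S)}=\int_S\frac{e^2}k\,dP .\qquad∎$$

The next lemma counts separated points near the boundary of $S$. That boundary can be very irregular, so we first move the points slightly inward, to a place where $\rho$ is nearly affine.

**Lemma 6.** *Let $d\ge2$, $r\le\sigma/(2d)^7$ and $s\in[\sigma-r,\sigma]$. Every separated set $I\subset\{s-\ell/4\le\rho\le s\}$ satisfies*
$$v\,|I|\le CM_d\,\varphi\,\nu(S).$$

*Proof.* Put $t=1-1/(4d)$, $D=d^{5/2}r$ and $Z=T_t(I)$. By Lemma 1, $|Z|=|I|$, the points of $Z$ are at least $tr$ apart, and $\rho\in[ts-\ell/4,\,ts]$ on $Z$.

*Flatness.* Let $z=T_tx$ with $x\in I$, and let $\omega=(x-a(x))/\rho(x)$. For every vector $y$,
$$\rho(x)-\Bigl\|\frac{\rho(x)}{4d}\omega-y\Bigr\|\le\rho(z+y)\le\|\rho(z)\omega+y\| .$$
The left inequality uses that $\rho$ is 1-Lipschitz, and the right one uses $a(x)\in A$. For $\lambda>0$ we have
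$$\|\lambda\omega+y\|\le\lambda+\langle\omega,y\rangle+\frac{\|y\|^2}{2\lambda}.\tag{10}$$
Apply (10) on both sides and use $\rho(x)\ge\sigma/2$. For $\|y\|\le2D$ we obtain
$$|\rho(z+y)-\rho(z)-\langle\omega,y\rangle|\le\frac{4d\|y\|^2}\sigma\le\frac{16d^6r^2}\sigma\le\frac\ell4 .\tag{11}$$

*Local count.* Consider a ball of radius $D$ that contains a point $z\in Z$. By (11), the points of $Z$ in this ball lie in a slab orthogonal to $\omega$ of width $3\ell/4$. Their projections onto $\omega^\perp$ lie in an $m$-dimensional ball of radius $D$. The projections are at mutual distance at least
$$r_0:=r\sqrt{1-\frac{17}{16d}}\le\sqrt{t^2r^2-\frac{9\ell^2}{16}},$$
and $(r/r_0)^m\le C$.

An $m$-dimensional cube of side $mr_0$ contains at most $M_d(m+1)^m/\nu_m$ points at mutual distance at least $r_0$. Indeed, repeating them with period $(m+1)r_0$ gives a packing of balls of radius $r_0/2$.

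Now integrate the number of projected points in the cube over all translates of the cube. Each point contributes $(mr_0)^m$. The centers of the cubes that contribute lie in a ball of radius $D+m^{3/2}r_0/2\le D(1+\frac1{2d})$. So the number of projected points is at most
$$\frac{\nu_mD^m(1+\frac1{2d})^m}{(mr_0)^m}\cdot\frac{M_d(m+1)^m}{\nu_m}\le CM_d(D/r)^m .$$
Thus every ball of radius $D$ contains at most $CM_d(D/r)^m$ points of $Z$.

*Global count.* Let $E=\{|\rho-ts|\le\ell\}$. Since $\sigma/2\le ts+\ell\le\sigma$, Lemma 1 gives $\nu(E)\le Cd\ell\,\nu(S)/\sigma$.

By (11), for each $z\in Z$ the set $E\cap B(z,D)$ contains all points $z+y$ with $\|y\|\le D$ and $|\langle\omega,y\rangle|\le\ell/2$. Its volume is therefore at least
$$\ell\nu_m(D^2-\ell^2/4)^{m/2}\ge c\,\ell\nu_mD^m .$$
Double counting gives
$$c\,\ell\nu_mD^m|Z|\le\int_E|Z\cap B(y,D)|\,dy\le CM_d\Bigl(\frac Dr\Bigr)^m\frac{d\ell}\sigma\nu(S).$$
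Hence
$$v|I|\le CM_d\frac{\nu_d}{\nu_m}\frac{dr}\sigma\nu(S)\le CM_d\,\varphi\,\nu(S),$$
where the last step uses $\nu_d/\nu_m\le\sqrt{2\pi/d}$ and (2). ∎

We now finish the proof of Theorem 1(c). By (A2) and (6), $e(x)\le\tau_\sigma v\,G(\rho(x))$ on $S$. This vanishes when $\rho(x)\le\sigma-r$.

For $0\le s\le r$, (10) gives
$$\|(\sigma-s)e_1+rU\|\le\sigma-s+rU_1+\ell .$$
Since $\mathbb E(rU_1)^2\le\ell^2$, Chebyshev's inequality shows that $G(\sigma-s)\le\ell^2/(s-\ell)^2$ for $\ell<s\le r$.

Split a separated set $I\subset S$ into the layers $\{j\ell/4\le\sigma-\rho<(j+1)\ell/4\}$, $j\ge0$. Only layers with $j\ell/4\le r$ contribute. Applying Lemma 6 to each of them,
$$\sum_{x\in I}e(x)^2\le C\tau_\sigma^2v\,M_d\,\varphi\,\nu(S)\Bigl(5+\sum_{j\ge5}\frac{256}{(j-4)^4}\Bigr)\le C\tau_\sigma^2v\,M_d\,\varphi\,\nu(S).$$
Lemma 5 and (7) now give $R^2\le CM_d\varphi$. Condition (A3) was not used. ∎

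### A.5. Proof of Theorem 2

Let $B=B(0,\sigma)$. Call a measurable function $g$ a *$\kappa$-profile* if

- $1\le g\le\kappa$ on $B$;
- $g(y)=h(\|y\|-\sigma)$ for $\sigma<\|y\|\le\sigma+r$;
- $g=0$ elsewhere.

For such $g$ define
$$R_g=\frac{\langle g\mathbf 1_B,K(g\mathbf 1_{B^c})\rangle}{\langle g\mathbf 1_B,K(g\mathbf 1_B)\rangle}.$$

**Lemma 7.** *For $\kappa>1$, every $\kappa$-profile satisfies $\Phi^*(\kappa)\ge R_g/(1+R_g)$.*

*Proof.* Since $h$ is continuous and $h(0)=1$, we can approximate $g$ in $L^2$ by nonnegative continuous functions $g_j$, supported in $B(0,\sigma+r)$, such that

- $g_j(0)=\kappa$, and $1\le g_j<\kappa$ on $B\setminus\{0\}$;
- $g_j=1$ on $\partial B$, and $g_j(y)\le h(\|y\|-\sigma)$ outside $B$.

Add to $g_j$ a copy of itself translated by distance $10\sigma$, and normalize the sum to a density $f$. Take $\tau=f(0)$, so that $A=\{0\}$ and $S=B$. Conditions (A1)–(A3) hold with the prescribed parameters, and the copy ensures (A4). The ratio $R$ is unaffected by normalization, and it tends to $R_g$ as $j\to\infty$. ∎

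**Part (a).** Take $g=\kappa$ on $\{\sigma-r\le\|x\|\le\sigma\}$ and $g=1$ on the rest of $B$. By the equality case of Lemma 2, the numerator of $R_g$ is at least $\kappa h(r)\varphi\,\nu(B)$. The denominator is at most
$$\|g\mathbf 1_B\|^2\le(1+\kappa^2dr/\sigma)\,\nu(B).$$
As $r\to0$ we have $h(r)\to1$, and $\varphi/r\to a_d/\sigma$ by (5). Together with Theorem 1(a), this proves the first claim.

For the second claim take $g=1$ on $B$. Then $R_g\ge h(r)\varphi/(1-\varphi)$. This lower bound and the upper bound of Theorem 1(a) both tend to $\varphi/(1-\varphi)$. ∎

**Part (b).** Let $L=\min\{\kappa,\varphi^{-1/2}\}$. Take $g=L$ on $\{\sigma-\ell\le\|x\|\le\sigma\}$ and $g=1$ on the rest of $B$. By (2), the denominator of $R_g$ is at most
$$(1+L^2d\ell/\sigma)\,\nu(B)\le7\nu(B).$$
By (1), $\ell/10\ge w/4$. Using Lemma 4, the monotonicity of $h$, and (1) again, the numerator is at least
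$$\frac L{14}\cdot\frac d\sigma\,\nu(B)\int_0^{\ell/10}h(t)\,dt\ge\frac L{14}\cdot\frac d\sigma\,\nu(B)\,\frac{w\theta}4\ge cL\theta\varphi\,\nu(B).$$
So $R_g\ge c\,\theta\min\{\kappa\varphi,\sqrt\varphi\}$, and Lemma 7 gives the lower bound. The matching upper bound is the smaller of the bounds in Theorem 1(a) and (b). ∎

**Part (c).** The upper bound is Theorem 1(c). For the lower bound, we first place many separated points on $\partial B$.

Take a grid of cubes of side $\sigma/\sqrt d$, and trim a margin of width $r$ from every face of every cube. The trimmed cubes fill a fraction $(1-2r\sqrt d/\sigma)^d\ge1/2$ of space. Some translate of the grid therefore covers at least half the area of $\partial B$ with trimmed cubes. The resulting pieces of $\partial B$ have diameter at most $\sigma$, and distinct pieces are at least $2r$ apart.

Project each piece orthogonally onto the tangent hyperplane at one of its points. Any two unit normals on the piece have inner product at least $1/2$. So the projection is injective and retains at least half the area.

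Periodic packings approximate $\Delta_m$. The hyperplane therefore contains a periodic set with mutual distances at least $r'=r(1+1/d)$ and with at least
$$\frac{M_d}{2\nu_m(r')^m}\ge\frac{cM_d}{\nu_mr^m}$$
points per unit area. By averaging, some translate of this set has at least that density in the projected piece. Lifting its points back to the sphere does not decrease distances.

Doing this for every piece gives a separated set $\{z_1,\dots,z_k\}\subset\partial B$ with
$$k\ge\frac{cM_d\,d\nu_d\sigma^m}{\nu_mr^m}.$$
Consequently,
$$Q:=\frac{kv}{\nu(B)}\ge cM_d\frac{\nu_d}{\nu_m}\frac{dr}\sigma\ge cM_d\,\varphi .$$

Choose small balls $B_i\subset B$ shrinking to $z_i$. On $B$ set
$$g=1+\frac v{\sqrt Q}\sum_{i=1}^k\frac{\mathbf 1_{B_i}}{\nu(B_i)} .$$
This defines a $\kappa$-profile for a large enough $\kappa$.

At least half of $B(z_i,r)$ lies outside $B$, so $K(g\mathbf 1_{B^c})(z_i)\ge h(r)/2\ge1/4$. The function $K(g\mathbf 1_{B^c})$ is continuous. As the $B_i$ shrink, the numerator of $R_g$ is therefore at least $(1-o(1))\sqrt Q\,\nu(B)/4$.

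Once the $B_i$ are small enough, distinct ones are more than $r$ apart. The denominator is then at most
$$\nu(B)+\frac{2kv}{\sqrt Q}+\frac{kv}Q=(2+2\sqrt Q)\,\nu(B).$$
Thus $\liminf R_g\ge\min\{1,\sqrt Q\}/16$, and Lemma 7 completes the proof. ∎

### A.6. The finite sample bound

We use the inequality of Giné et al. (2000, Theorem 3.3), combined with decoupling (de la Peña & Montgomery-Smith, 1995). For a bounded symmetric kernel $H_2$ with $\mathbb EH_2(x_1,y)=0$ for all $y$, and for $t>0$, it gives
$$\Pr\Bigl(\Bigl|\sum_{i\ne j}H_2(x_i,x_j)\Bigr|\ge t\Bigr)\le C\exp\Bigl(-c\min\Bigl\{\frac{t^2}{V_1^2},\ \frac t{V_1},\ \Bigl(\frac t{V_2}\Bigr)^{2/3},\ \Bigl(\frac t{\|H_2\|_\infty}\Bigr)^{1/2}\Bigr\}\Bigr).\tag{12}$$
Here $V_1^2=n^2\,\mathbb EH_2(x_1,x_2)^2$ and $V_2^2=n\sup_y\mathbb EH_2(x_1,y)^2$. We have bounded the operator norm in their statement by the Hilbert–Schmidt norm.

**Lemma 8.** *Let $H$ be a symmetric $\{0,1\}$-valued kernel with mean $\mu$ and $\sup_y\mathbb EH(x_1,y)\le p$. Let $\hat H$ be its average over pairs of distinct sample points. Suppose $b\in(0,1]$, $\epsilon,\delta\in(0,1)$, and*
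$$n\ge C\log(2/\delta)\max\Bigl\{\frac p{\epsilon^2b},\frac1{\epsilon\sqrt b}\Bigr\}.$$
*Then $|\hat H-\mu|\le\epsilon\max\{\mu,b\}$ with probability at least $1-\delta/3$.*

*Proof.* Replacing $b$ by $\max\{\mu,b\}$, we may assume $\mu\le b$. Write $\Lambda=C\log(2/\delta)$ for the factor in the hypothesis. Put
$$H_1(y)=\mathbb EH(x_1,y),\qquad H_2(x,y)=H(x,y)-H_1(x)-H_1(y)+\mu .$$
Then
$$\hat H-\mu=\frac2n\sum_i(H_1(x_i)-\mu)+\frac1{n(n-1)}\sum_{i\ne j}H_2(x_i,x_j).$$

The variable $H_1(x_1)$ lies in $[0,p]$ and has variance at most $pb$. By Bernstein's inequality, the first term exceeds $\epsilon b/2$ in absolute value with probability at most $2e^{-cn\epsilon^2b/p}\le2e^{-c\Lambda}$.

For the second term, $\|H_2\|_\infty\le2$, $V_1^2\le n^2b$ and $V_2^2\le4np$. Take $t=\epsilon bn(n-1)/2\ge\epsilon bn^2/4$. Then
$$\frac t{V_1}\ge\frac\Lambda4,\qquad\frac{t^2}{V_2^2}\ge\frac{(\epsilon^2bn^2)(bn/p)}{64}\ge\frac{\Lambda^3}{64},\qquad t\ge\frac{\Lambda^2}4 .$$
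So (12) bounds the failure probability by $Ce^{-c\Lambda}$. A large enough constant in $\Lambda$ makes the total at most $\delta/3$. ∎

**Proof of the multiplicative error bound.** Let $H^{\times}$, $H^{\rm in}$ and $H^{\rm out}$ indicate that two points are within distance $r$ and that, respectively, one, both or neither of them lies in $S$. Their means are $2W(S,S^c)$, $W(S,S)$ and $W(S^c,S^c)$. Moreover,
$$\Phi_{n,r}(S[\mathbf X])=\frac{R_n}{1+R_n},\qquad R_n=\frac{\hat H^\times/2}{\min\{\hat H^{\rm in},\hat H^{\rm out}\}}.$$
By (7), $b\le\min\{\beta,1\}W(S,S)$. Apply Lemma 8 to the three kernels, with $p=\|f\|_\infty v$ and accuracy $\epsilon/4$. Using $R\le\beta$ and (A4), we find that with probability at least $1-\delta$,
$$\hat H^\times/2\le(1+\epsilon/4)\,\beta\,W(S,S),\qquad\min\{\hat H^{\rm in},\hat H^{\rm out}\}\ge(1-\epsilon/4)\,W(S,S).$$
Hence $R_n\le(1+\epsilon)\beta$, which gives the claim. ∎

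**Optimality of the exponent in Remark 3.** Fix one of the densities built in Lemma 7; it satisfies (A1)–(A4) for all small $r$. Let $r\to0$. In this paragraph, constants may depend on the density.

The quantities $W(S,S^c)$, $W(S,S)$, $p$ and the value $\beta$ of Theorem 1(a) have orders $r^{d+1}$, $r^d$, $r^d$ and $r$, respectively. Take $n=\lceil\lambda r^{-(d+1)/2}\rceil$ for a small fixed $\lambda>0$. The number $\Xi$ of crossing edges then has mean of order $\lambda^2$. Sorting pairs of edges by their number of common endpoints gives
$$\mathbb E\Xi^2\le\mathbb E\Xi+2np\,\mathbb E\Xi+(\mathbb E\Xi)^2 .$$
Since $np$ is bounded, the second moment method shows that $\Pr(\Xi\ge1)$ stays bounded away from zero.

Lemma 8 with $b=W(S,S)$ shows that, with probability tending to one, $S[\mathbf X]$ spans $O(\lambda^2/r)$ edges. On the intersection of these two events, $\Phi_{n,r}(S[\mathbf X])$ is at least a constant multiple of $r/\lambda^2$ for small $r$. This exceeds $2\beta$ when $\lambda$ is small enough. ∎

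## References

Alon, N. and Spencer, J. H. *The Probabilistic Method*, 4th ed. Wiley, 2016.

Andersen, R., Chung, F., and Lang, K. Local graph partitioning using PageRank vectors. In *FOCS*, pp. 475–486, 2006.

Anonymous. Local spectral clustering of density upper level sets. Manuscript submitted to ICML.

Arias-Castro, E., Pelletier, B., and Pudlo, P. The normalized graph cut and Cheeger constant: from discrete to continuous. *Advances in Applied Probability*, 44, 2012.

Bobkov, S. G. Spectral gap and concentration for some spherically symmetric probability measures. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1807, 2003.

Chaudhuri, K. and Dasgupta, S. Rates of convergence for the cluster tree. In *NIPS*, pp. 343–351, 2010.

de la Peña, V. H. and Montgomery-Smith, S. J. Decoupling inequalities for the tail probabilities of multivariate U-statistics. *Annals of Probability*, 23, 1995.

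García Trillos, N., Slepčev, D., and von Brecht, J. Estimating perimeter using graph cuts. *Advances in Applied Probability*, 49, 2017.

Gargava, N., Gröbner, M., and Simkin, M. A cyclotomic gluing construction for lattice sphere packings. arXiv:2610.12619, 2026.

Giné, E., Latała, R., and Zinn, J. Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*, 2000. arXiv:math/0003228.

Green, A., Balakrishnan, S., and Tibshirani, R. J. Local spectral clustering of density upper level sets. arXiv:1911.09714, November 2019 version.

Green, A., Balakrishnan, S., and Tibshirani, R. J. Statistical guarantees for local spectral clustering on random neighborhood graphs. *Journal of Machine Learning Research*, 22(247):1–71, 2021.

Hartigan, J. A. Consistency of single linkage for high-density clusters. *Journal of the American Statistical Association*, 76, 1981.

Jog, V. Reverse Euclidean and Gaussian isoperimetric inequalities for parallel sets with applications. arXiv:2006.09568, 2020.

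Kannan, R., Lovász, L., and Simonovits, M. Random walks and an $O^*(n^5)$ volume algorithm for convex bodies. *Random Structures & Algorithms*, 11, 1997.

Klartag, B. Lattice packing of spheres in high dimensions using a stochastically evolving ellipsoid. arXiv:2504.05042, 2025.

Kneser, M. Über den Rand von Parallelkörpern. *Mathematische Nachrichten*, 5, 1951.

Motzkin, T. S. and Straus, E. G. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17, 1965.

Nayar, P. Reverse isoperimetric inequalities for parallel sets. arXiv:2102.03680, 2021.

Stachó, L. On the volume function of parallel sets. *Acta Scientiarum Mathematicarum*, 38:365–374, 1976.

Zhu, Z. A., Lattanzi, S., and Mirrokni, V. S. A local algorithm for finding well-connected clusters. In *ICML*, pp. 396–404, 2013.

Zubrilina, N. Beyond Cohn–Elkies. arXiv:2612.31342, 2026.
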